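# Banyan SGD: One Method That Is Nearly Optimal on Every Computation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel or asynchronous system can be described by a directed acyclic graph that records which gradient computations may depend on which others. We determine the minimax error of **every** such graph, up to a factor $M^{o(1)}$ in its number of nodes $M$, for learning with smooth Lipschitz convex losses from shared data. A single method, Banyan SGD, attains this error. Its iterates do not depend on the graph, which only decides where each gradient is computed. At small target errors, a random rule that does not know the graph makes this decision. The lower bound holds for all randomized algorithms, with arbitrary reuse of samples and with either gradient or prox queries. We prove it by turning the workload of Banyan SGD into a convex problem that forces every algorithm to carry out the same workload.

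## 1 Introduction

Distributed training runs on workers whose speeds, latencies and availability differ and change over time. Each such system has tended to receive its own method and its own analysis. We study all of them at once for the problem
$$\min_{x\in X}\ F(x):=\mathbb E_z f(x;z),\qquad X:=\{x\in\mathbb R^d:\|x\|\le D\}.$$

**Assumption 1.1.** Every $f(\cdot;z):\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $L$-smooth, and $LD\ge G$.

If $LD<G$, one can replace $L$ by $G/D$. By rescaling, this costs a factor $G/(LD)$ in the main theorem.

**Assumption 1.2 (Shared data).** All workers can address the same i.i.d. samples $z^{(1)},z^{(2)},\dots$, and an index may be used repeatedly. A *gradient query* $(x,i)$ returns $f(x;z^{(i)})$ and $\nabla f(x;z^{(i)})$. A *prox query* also returns $\arg\min_y\{f(y;z^{(i)})+\frac\beta2\|y-x\|^2\}$ for a chosen $\beta>0$.

Following Woodworth et al. (2018), a system is a directed acyclic graph $\mathcal G$ with $M$ nodes. Each node makes one query, chosen from a shared random seed and the answers at its ancestors. An extra output node sees all answers and returns $\hat x\in X$. The **minimax error** is
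$$\mathcal E(\mathcal G):=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E F(\hat x)-\min_XF .$$

### 1.1 Related work

**Optimal time complexities.** Tyurin and Richtárik (2023, 2024) and Tyurin (2024) obtained optimal or nearly optimal methods for heterogeneous workers, static networks and time-varying speeds. Birch SGD (Tyurin and Sivtsov, 2025) analyzes many local and asynchronous methods for nonconvex problems through their computation trees, and finds that none of these methods dominates the others. All these methods evaluate each sample at one point. Tovmasyan et al. (2026) study variance reduction for nonconvex problems with heterogeneous workers.

**General graphs.** Woodworth et al. (2018) posed the minimax problem for an arbitrary graph and this class of losses. For a graph of depth $H$ they proved the lower bound $\Omega(\min\{GD/\sqrt H,\,LD^2/H^2\}+GD/\sqrt M)$. They matched it on paths, layer graphs and constant-delay graphs with gradient queries, and left gaps elsewhere.

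**Reuse of samples.** Woodworth et al. (2021) settled intermittent communication for a generic bounded-variance oracle. Reuse of samples can beat their bound, for example through distributed variance reduction (Lee et al., 2017; Wang et al., 2017). The closest result to ours is by Novoselov et al. (2026), whose data model we use. It gives the minimax rate with reuse for intermittent communication, provided all losses share a minimizer.

These works leave two questions. *What is the minimax error of an arbitrary graph? Does the optimal method have to change with the graph?*

### 1.2 Contributions

♠ **A universal method (Theorem 2.2).** Whatever error some algorithm can guarantee on a graph, Banyan SGD guarantees on the same graph, up to $M^{o(1)}$. No symmetry, stationarity or bound on delays is assumed.

♣ **A lower bound for every workload (Theorem 2.6).** Any list of minibatch computations that satisfies one numerical budget can be made unavoidable.

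♦ **Explicit complexities (Section 3).** We obtain nearly tight time complexities for heterogeneous workers, rings, tori and cluster hierarchies. We also find the error exponents when parallel resources come in bursts.

## 2 Plans: A General View of Parallel Methods

From now on $D=1$, which is a rescaling.

**Definition 2.1 (Plan and execution).** A *plan* is a list of tasks $t=1,\dots,Q$. Task $t$ has $m_t$ jobs, each consisting of $\ell_t$ sequential queries. It is *released* once tasks $1,\dots,r_t$ are finished, where $r_t<t$. It also has a *scale* $\Delta_t$, with $\Delta_1\ge\dots\ge\Delta_Q>0$. Each task has one of two types.

- A *main task* has $r_t=t-1$. We put $\bar\Delta_t:=\Delta_t$.
- A *side task* has $r_t\ge1$, $\ell_t=1$ and $m_t\ge\Delta_{r_t}/\Delta_t$. We put $\bar\Delta_t:=\Delta_{r_t}$.

An *execution* on $\mathcal G$ assigns every step of every job to at least one node, and at most one step to each node. The ancestors of a node working on task $t$ must perform the earlier steps of its job and all steps of tasks $1,\dots,r_t$.

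A method *follows* a plan if it is deterministic given the data and each query depends only on these prerequisites. All executions then return the same point. Steps may be duplicated, as in the scheduling model of Papadimitriou and Yannakakis (1990).

When all $\ell_t=1$, nodes can use the following **random rule**. A node draws uniformly one of the side tasks or the label "main". The label "main" stands for the first task that its ancestors have not finished. If the selected task is released, the node performs a uniformly random job of it.

### 2.1 Main theoretical result

**Theorem 2.2 (Main Theorem).** *Let Assumptions 1.1 and 1.2 hold, and fix either type of query. For every $\varepsilon>0$, Banyan SGD has expected error at most $\varepsilon$ and follows a plan that depends only on $(\varepsilon,L,G,D)$. There is a universal constant $C$ such that, on every graph with $M\ge16$ nodes, this plan has an execution whenever*
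$$\varepsilon\ \ge\ \Lambda\,\mathcal E(\mathcal G),\qquad \Lambda:=\exp\big(C\sqrt{\log M\,\log\log M}\big).$$
*If, in addition, $\varepsilon\le G^2/L$ or the queries are prox queries, then the random rule produces an execution with probability at least $1-1/M$.*

Let $\varepsilon(\mathcal G)$ be the infimum of the targets whose plan has an execution on $\mathcal G$. This is a purely combinatorial quantity, and the theorem gives
$$\mathcal E(\mathcal G)\le\varepsilon(\mathcal G)\le\Lambda\,\mathcal E(\mathcal G).$$

The two halves of the proof meet in the following budget.

**Definition 2.3 (Load).** The *load* of a plan is $\sum_tc_t$, where
$$c_t:=\frac{\Delta_t\sqrt{m_t}}{G}+\frac{\Delta_t^2m_t\ell_t}{G^2}+\ell_t\Delta_t\sqrt{\frac{m_t}{L\bar\Delta_t}}\ .$$

For $\varepsilon\ge G$ the method returns $0$ without queries. For $\varepsilon<G$ put $N:=(20G/\varepsilon)^2$. We write $\lesssim$ for an inequality up to a factor $\exp(O(\sqrt{\log N\log\log N}))$.

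**Theorem 2.4.** *For $\varepsilon<G$, Banyan SGD has expected error at most $\varepsilon$. Its plan has load $\lesssim1$, last scale at least $\varepsilon/40$, and $O(\log^2N)$ side tasks. Either all $\ell_t=1$ or there are no side tasks. The former holds if $\varepsilon\le G^2/L$ or the queries are prox queries.*

**Definition 2.5 (Key game).** Give task $t$ a set of $2m_t$ *locks*. Each lock is a row of $\ell_t$ cells, and its last cell is its *key*. The nodes play in topological order. At a node $v$:

- A cell is *open* if an ancestor of $v$ opened it.
- Task $t$ is *complete* if the ancestors opened at least $m_t$ of its keys. All its cells then count as open.
- If $k$ is the first incomplete task, the tasks with $r_t<k$ are *released*.

The node picks one lock in each task. In each released task, it opens the first closed cell of that lock, if there is one. The game is *won* if all tasks are complete at the output.

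**Theorem 2.6.** *Consider a plan with load at most $1/200$. For prox queries, assume that all $\ell_t=1$. If $\mathcal E(\mathcal G)<\Delta_Q/16$, then the key game can be won on $\mathcal G$.*

Let $V_0$ contain all nodes and the output, and define
$$V_k:=\{v\in V_{k-1}:\ v\text{ has at least }m_k\text{ ancestors in }V_{r_k}\}.\tag{1}$$
A node opens at most one key per task. By induction, a node at which tasks $1,\dots,k$ are complete lies in $V_k$. Thus **winning implies that the output lies in $V_Q$**.

**Proof novelties.** The hard instance is a maximum of affine functions in random directions, as in Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). Shielding terms appear in Bubeck et al. (2019), and gates that require several coordinates appear in Tyurin (2025). The new ingredient is a convex majority gate that survives repeated queries to one sample. Gates of different widths, depths and scales can be combined according to any plan of small load.

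## 3 The Method and Its Complexities

Banyan SGD nests accelerated proximal-point loops (Güler, 1992; Lin et al., 2015) and variance-reduced estimates (Johnson and Zhang, 2013; Frostig et al., 2015; Zhou et al., 2018). Its inner solver returns two points, as in gradient sliding (Lan, 2016).

Set $\varepsilon_1:=\max\{\varepsilon/20,G^2/L\}$ and $\varepsilon_j:=2^{1-j}\varepsilon_1$. Let $q$ be the first index with $\varepsilon_q\le\varepsilon/20$. Stage $j\le q$ uses
$$\Delta:=\varepsilon_j,\qquad\beta:=\min\{L,G^2/\Delta\},\qquad P:=\beta/\Delta\in[1,4N].$$
If $\beta=L$, let $\varphi=f$. Otherwise let $\varphi(x;z):=\min_y\{f(y;z)+\frac\beta2\|y-x\|^2\}$. In both cases $\varphi$ is convex, $G$-Lipschitz and $\beta$-smooth, and $f-\Delta/2\le\varphi\le f$. Put $\Phi:=\mathbb E_z\varphi$.

With a large universal constant $C_1$, define
$$I:=\Big\lceil\sqrt{\tfrac{\log N}{\log\log N}}\Big\rceil,\qquad S:=\lceil C_1\log N\rceil,\qquad\alpha:=(64P)^{-1/(2I)},$$
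$$\lambda_i:=\Delta\alpha^{-2i},\qquad\delta_i:=\Delta(\alpha/32)^i,\qquad B_i:=\lceil2^{12}\beta/\lambda_i\rceil .$$
Note that $\lambda_I=64\beta$.

The routine $\mathrm{Diff}_i(w,w')$ estimates $\nabla\Phi(w')-\nabla\Phi(w)$ from unused samples. For $w=\emptyset$, the gradient at $w$ is read as zero. If one query yields $\nabla\varphi$, the routine averages $B_i$ differences $\nabla\varphi(w';z)-\nabla\varphi(w;z)$. Otherwise it is given by Lemma C.1. Let $\Pi$ be the projection onto $X$.

**Algorithm 1: $\mathrm{Solve}_i(w,g)$**

1. If $i=I$, return $(x,x)$ with $x=\Pi(-g/\lambda_I)$.
2. Set $x_0=v_0=w$. For $k=0,\dots,\lceil S/\alpha\rceil-1$:
   - Set $y_k=(x_k+\alpha v_k)/(1+\alpha)$ and $w'=w$.
   - Repeat $S$ times: $(w',v')\leftarrow\mathrm{Solve}_{i+1}\big(w',\ g+\mathrm{Diff}_i(w,w')-(\lambda_{i+1}-\lambda_i)y_k\big)$.
   - Set $x_{k+1}=w'$ and $v_{k+1}=\Pi\big(x_k+(v'-x_k)/\alpha\big)$.
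3. Return the last pair $(x_{k+1},v_{k+1})$.

**Algorithm 2: Banyan SGD** (only the first output of Solve is kept)

1. Stage 1: set $w_1=0$ and repeat $S$ times $w_1\leftarrow\mathrm{Solve}_0(w_1,\mathrm{Diff}_0(\emptyset,w_1))$.
2. Stages $j=2,\dots,q$:
   - For $1\le i<j$, let $g_{ij}$ average $\nabla f(w_i;z)-\nabla f(w_{i-1};z)$ over $\lceil240qL\varepsilon_i/\varepsilon_j^2\rceil$ unused samples, where $w_0=\emptyset$.
   - Set $w_j=\mathrm{Solve}_0\big(w_{j-1},\sum_{i<j}g_{ij}\big)$.
3. Return $w_q$.

There is one exception. With gradient queries and $L\varepsilon_1^3>G^4$, we have $q=1$, and stage 1 is $\lceil G^2/\varepsilon_1^2\rceil$ steps of projected SGD.

In the plan, the Diff calls of stage $j$ are main tasks of scale $\varepsilon_j$. The batch $g_{ij}$ is a side task of scale $\varepsilon_j$. It is listed just before stage $j$ and released at the end of stage $i$.

**Static networks.** Suppose worker $i$ makes queries in consecutive slots of length $h_i$. Messages between workers $i$ and $j$ take time $\tau_{ij}$, where the $\tau_{ij}$ are symmetric, vanish for $i=j$, and satisfy the triangle inequality. The answer is needed at worker 1. Define
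$$t_j(m):=\min\Big\{t:\sum_{i:\,\tau_{ij}\le t}\lfloor t/h_i\rfloor\ge m\Big\}.$$
Assume that $t(m):=t_1(m)=\min_jt_j(m)$ for all $m$. This covers arbitrary speeds with a common latency, with worker 1 the fastest. It also covers rings, tori and uniform cluster hierarchies of identical workers.

**Corollary 3.1.** *Let $\varepsilon\le\min\{G^2/L,G/16\}$ and $T:=\sqrt{L/\varepsilon}$. Up to a factor $N^{o(1)}$, the optimal time complexity is*
$$t(N)+T\max_{1\le m\le T^2}\frac{t(m)}{\sqrt m}.$$

On a large ring with unit computation and link times, $t(m)=\Theta(\sqrt m)$. For fixed $L$ and $G$, the optimal time is then $\varepsilon^{-1-o(1)}$. Accelerated minibatch SGD, with $T$ batches of size $N/T$, takes $\Theta(\varepsilon^{-5/4})$.

**Bursts of parallelism.** Suppose one worker can borrow a cluster $R$ times. The graph consists of $R+1$ paths of $K$ nodes in series, with a layer of $n\ge K$ parallel nodes between consecutive paths.

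**Corollary 3.2.** *For $L=G=1$ and fixed $R$, this graph has*
$$\mathcal E(\mathcal G)=M^{o(1)}\Big(K^{-(1-2^{-R-1})}+n^{-1/2}\Big).$$

The bound based on depth and size gives only $K^{-2}+n^{-1/2}$ here.

## 4 Insights and Guidelines

When computation and latency are the costs, choosing a method reduces to scheduling one fixed plan. For $\varepsilon\le G^2/L$, that plan has two parts.

- The main branch uses batches of many sizes. Size $m$ occurs about $T/\sqrt m$ times.
- Between reaching accuracy $a$ and reaching accuracy $b$, where $b<a\le G^2/L$, the system must supply about $La/b^2$ further queries. These may run anywhere in that interval, so their results can be very stale.

The result has limits. It concerns convex losses and shared data, and its lower bound needs high dimension. Message sizes are free, so it says nothing about the bandwidth trade-offs studied in Birch SGD. For gradient queries with $\varepsilon>G^2/L$, we prove that an execution exists but give no online rule. The constants are large, and whether $\Lambda$ can be made polylogarithmic remains open.

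## A Proof of Theorem 2.2

We use the standard statistical bound
$$\mathcal E(\mathcal G)\ge G/(16\sqrt M).\tag{2}$$
To see it, take $f(x;z)=Gzx_1$, where $z=\pm1$ has mean $a$ or $-a$ and $a=1/(4\sqrt M)$. At most $M$ samples are seen, so the two transcripts have KL divergence at most $4a^2M=1/4$. By Pinsker's inequality, the sign of $\hat x_1$ is wrong with probability at least $1/4$ in one of the two cases. A wrong sign costs at least $aG$.

Let $\Lambda\mathcal E(\mathcal G)\le\varepsilon<G$. By (2), $N=O(M)$. Suppose the plan of Theorem 2.4 has $s$ side tasks, $J$ jobs and load $c$. The load bound implies $J\lesssim N$. Put
$$\mu:=\lceil(s+1)\ln(2M^2J)\rceil,\qquad A:=\max\{1,(200\mu c)^2\}.$$

Form an *enlarged plan* by multiplying every $m_t$ by $\mu$ and dividing every scale by $A$. Its load is at most $\mu c/\sqrt A\le1/200$, and its last scale is at least $\varepsilon/(40A)$. For large $C$ we have $\Lambda>640A$. By Theorem 2.6, the key game of the enlarged plan can be won.

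**Case 1: all $\ell_t=1$.** Let $V_k$ be the sets (1) of the enlarged plan. The output lies in $V_Q$. Draw in advance, for every node, its label in the random rule and one job from every original task.

Fix $v\in V_k$ and a job of task $k$. Each of at least $\mu m_k$ ancestors in $V_{r_k}$ draws both the label of task $k$ and this job with probability $1/((s+1)m_k)$. The probability that none does is at most $e^{-\mu/(s+1)}$. By a union bound over at most $(M+1)J$ pairs, all such ancestors exist with probability at least $1-1/M$.

On this event, we show by induction on $k$ that the ancestors of every $v\in V_k$ finish tasks $1,\dots,k$. Task $k$ is released at the ancestor that drew a given job, by the induction hypothesis. That ancestor either performs the job or already sees task $k$ finished. Hence the random rule produces an execution.

**Case 2: no side tasks.** Fix a winning play. Every node opens at most one cell. Map each lock of task $t$ independently and uniformly to one of the $m_t$ original jobs.

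If task $t$ is complete at $v$, its ancestors opened at least $\mu m_t$ keys. The corresponding locks miss a given job with probability at most $e^{-\mu}$. By the same union bound, there is a map under which no job is missed at any such $v$.

Let a node that opens cell $l$ of a lock perform step $l$ of the job assigned to that lock. Its ancestors opened the earlier cells of the lock, and all earlier tasks are complete at the node. Its prerequisites therefore hold, and we obtain an execution. ∎

## B Proof of Theorem 2.6

The notation introduced in this section is local to it.

### B.1 Construction

Append a main task $Q+1$ with $m_{Q+1}=\ell_{Q+1}=1$ and $\Delta_{Q+1}=\Delta_Q/2$. Since $c_{Q+1}\le c_Q$, the weights $\omega_t:=100c_t$ sum to at most one. Put
$$a_t^2:=\frac{4m_t}{\omega_t},\qquad b_t^2:=\frac{4m_t\ell_t}{\omega_t},\qquad\delta_t:=\frac{\omega_t}{16\ell_t},\qquad\gamma:=\frac1L .$$
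Then $\sum_t\ell_t\delta_t\le1/16$. The three terms of $c_t$ give, respectively,
$$\sum_t\Delta_t^2a_t^2\le\frac{G^2}{2500},\qquad\Delta_t^2b_t^2\le\frac{G^2}{25},\qquad\gamma\Delta_t^2b_t^2\le\frac{\bar\Delta_t\delta_t}2.\tag{3}$$

Assign orthonormal directions $u_{t,j,l}\in\mathbb R^d$ to the cells, where $j\in[2m_t]$ and $l\in[\ell_t]$. Define the coordinates
$$y_{t,j,l}(x):=\begin{cases}b_t\langle u_{t,j,l},x\rangle,&l<\ell_t,\\ a_t\langle u_{t,j,l},x\rangle,&l=\ell_t.\end{cases}$$
Write $y_{t,j}:=y_{t,j,\ell_t}$ for the keys and $\bar y_t$ for their average. Let $x^\circ$ be the point in the span of the directions whose coordinates all equal one. Then $\|x^\circ\|^2\le\sum_t\omega_t\le1$.

A sample $z$ picks a uniformly random lock $z_t$ in every task. Define
$$W_t^{(r)}:=\max_{Z\subseteq[2m_t],\ |Z|\le r}\ \frac1{2m_t}\sum_{j\in Z}(y_{t,j}-\delta_t),$$
$$A_t:=W_t^{(m_t)}+\max_{l\in[\ell_t]}(-y_{t,z_t,l}-l\delta_t),\qquad E_t:=W_t^{(2m_t)}-y_{t,z_t}.$$
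The two versions of $W_t$ agree unless more than half of the keys exceed $\delta_t$. This is the majority gate. For $k\le Q+1$, let
$$h_k:=\Delta_kA_k+\sum_{t\ne k:\ r_t<k}\Delta_tE_t-o_k,\qquad o_k:=2\sum_{t<k}\Delta_t\ell_t\delta_t.$$

Each $h_k$ is a maximum of affine functions, and $h_k(0)\le0$. Different tasks use orthogonal directions. By (3), the squared Lipschitz constant of $h_k$ is at most $4\Delta_k^2b_k^2+4\sum_t\Delta_t^2a_t^2\le G^2/4$.

For $t\le Q$, put
$$\kappa_t:=\gamma\Delta_ta_t^2,\qquad\xi_t:=\Delta_t\Big(\delta_t+\kappa_t\big(1-\tfrac1{2m_t}\big)\Big),$$
and let $h^*:=-\Delta_{Q+1}/2-\sum_{t\le Q}\xi_t-o_{Q+1}$. The loss is
$$f(x;z):=\min_p\Big\{H(p)+\frac{\|p-x\|^2}{2\gamma}\Big\},\qquad H(p):=\max\Big\{\max_kh_k(p),\ G(\|p\|-2)+h^*\Big\}.$$
It is the Moreau envelope of a convex $G$-Lipschitz function, so it satisfies Assumption 1.1. The norm term attains the maximum whenever $\|p\|\ge\rho:=4-2h^*/G$.

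Finally, set $\nu:=\min_t\Delta_t\delta_t/(4\sum_t\Delta_t)$. Then $\nu\le\delta_t/4$ for every $t$.

### B.2 Full proof

**Lemma B.1 (The last task matters).** *If $\bar y_{Q+1}(x)\le\nu$, then $F(x)-F(x^\circ)\ge\Delta_Q/8$.*

*Proof.* Let $n_z:=\sum_{t\le Q}\Delta_t\nabla(\bar y_t-y_{t,z_t})$. This vector has mean zero. Its norm is at most $G/2$ and does not depend on $z$. Moreover,
$$\sum_{t\le Q}\xi_t=\sum_{t\le Q}\Delta_t\delta_t+\gamma\|n_z\|^2.\tag{4}$$

We first show that $H(p)\le h^*$ at $p:=x^\circ-\gamma n_z$. Since $\|p\|\le2$, this holds for the norm term.

For $t\le Q$ we have $y_{t,j}(p)=1+\kappa_t(\mathbf 1[j=z_t]-\frac1{2m_t})$. All other coordinates equal one. By (3) and $m_t\ge\bar\Delta_t/\Delta_t$,
$$\frac{\kappa_t}{2m_t}\le\frac{\delta_t}4,\qquad\xi_t\le\frac32\bar\Delta_t\delta_t .$$
All keys of task $t$ therefore exceed $\delta_t$, which gives $\Delta_tE_t(p)=-\xi_t$. Since $A_{Q+1}(p)\le-1/2$, we get $h_{Q+1}(p)\le h^*$.

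Now let $k\le Q$. We have $W_k^{(m_k)}(p)\le1/2+\delta_k/4$. For a main task, the second term of $A_k(p)$ is at most $-1-\delta_k$, and $\xi_k\le\frac32\Delta_k\delta_k$. For a side task, that term equals $-1-\xi_k/\Delta_k$. In both cases,
$$\Delta_kA_k(p)+\xi_k\le\Delta_k(\delta_k-1/2).$$
If $r_t\ge k$, then $t>k$ and $\bar\Delta_t\le\Delta_k$. Consequently,
$$\begin{aligned}h_k(p)-h^*&=\Delta_kA_k(p)+\xi_k+\sum_{t\le Q:\ r_t\ge k}\xi_t+(o_{Q+1}-o_k)+\frac{\Delta_{Q+1}}2\\&\le\Delta_k\Big(-\frac12+\frac3{32}+\frac18+\frac14\Big)<0.\end{aligned}$$
This proves $F(x^\circ)\le h^*+\gamma\|n_z\|^2/2$.

In the other direction, $H\ge h_{Q+1}$ dominates the affine function
$$-\Delta_{Q+1}(y_{Q+1,z_{Q+1}}+\delta_{Q+1})+\langle n_z,\cdot\rangle-\sum_{t\le Q}\Delta_t\delta_t-o_{Q+1}.$$
Taking the envelope lowers this function by $\frac\gamma2(\|n_z\|^2+\Delta_{Q+1}^2a_{Q+1}^2)$. Average over $z$ and use (3) and (4):
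$$F(x)-F(x^\circ)\ge\Delta_{Q+1}\Big(\frac12-\nu-\frac54\delta_{Q+1}\Big)\ge\frac{\Delta_{Q+1}}4.\qquad∎$$

Consider a position of the key game whose first incomplete task is $k\le Q$. Let $U$ be the set of open directions, and let $U^+$ also contain those opened by the move $z$.

Define $\widetilde H\le H$ by deleting $h_{k+1},\dots,h_{Q+1}$ and removing from each remaining inner maximum every option that involves a direction outside $U^+$. Then $\widetilde H$ involves only $U^+$. Indeed, a remaining term $E_t$ belongs to a complete task or a released side task, so its key $z_t$ lies in $U^+$.

Fix $\eta>0$ with $2\rho\eta\max_tb_t\le\nu$ and $(Q+1)\eta^2\le3/4$. Call $x$ *blind* if $|\langle u,x\rangle|\le\eta\|x_\perp\|$ for every direction $u\notin U$. Here $x_\perp$ is the component of $x$ orthogonal to $U$.

**Lemma B.2 (A query is one move).** *At a blind point, the answer for sample $z$ does not change when $H$ is replaced by $\widetilde H$.*

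*Proof.* For $\gamma'>0$, let $p$ minimize $\widetilde H(p)+\|p-x\|^2/(2\gamma')$. It suffices to show $H(p)=\widetilde H(p)$, because $p$ then also solves the problem for $H\ge\widetilde H$. The value and gradient need only $\gamma'=\gamma$. A prox answer is determined by the minimizer for $\gamma'=\gamma+1/\beta$.

The claim is clear if $\|p\|\ge\rho$, so assume $\|p\|<\rho$.

*Step 1: closed coordinates are small.* If $p=0$, all coordinates vanish and the coordinate bounds below are trivial. Otherwise, optimality gives $p=\theta(x-\gamma'v)$ with $\theta\in(0,1]$. Here $v$ is a nonnegative combination, of total weight at most one, of gradients of the retained affine pieces. In particular, $v\in\operatorname{span}U^+$.

Project this identity orthogonally to $U^+$. Since $x$ is blind and $|U^+\setminus U|\le Q+1$, we get $\theta\|x_\perp\|\le2\rho$. Hence every coordinate of $p$ outside $U^+$ has absolute value at most $\nu$.

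*Step 2: the inner maxima are unchanged at $p$.* For the terms $W$, this follows from $\nu\le\delta_t$. The only other maximum that may have lost options is the one over $l$ in $A_k$. This happens only if the move opened a cell $l<\ell_k$. In that case $k$ is a main task and the query is a gradient query, so $\gamma'=\gamma$.

The coefficient of this cell's direction in $v$ is at least $-\Delta_kb_k$. By (3),
$$y_{k,z_k,l}(p)\le\nu+\gamma\Delta_kb_k^2\le\nu+\delta_k/2\le\delta_k-\nu.$$
Option $l$ is thus at least $\nu-(l+1)\delta_k$, and every later option is at most this value.

*Step 3: later pieces are dominated.* At most $m_k$ keys of task $k$ lie in $U^+$. Hence $W_k^{(2m_k)}(p)=W_k^{(m_k)}(p)$, and $E_k(p)\le A_k(p)+\ell_k\delta_k$. For an unreleased task, $E_t(p)\le\nu$ and $A_t(p)\le0$. A released task $t>k$ is a side task, so $A_t\le E_t$. For every $k'>k$, it follows that
$$h_{k'}(p)-h_k(p)\le\Delta_k\ell_k\delta_k+\nu\sum_t\Delta_t-2\Delta_k\ell_k\delta_k\le0.\qquad∎$$

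*Proof of Theorem 2.6.* Suppose the game cannot be won. Choose the $d_0$ directions as a uniformly random orthonormal frame in $\mathbb R^d$, and fix any algorithm.

Simulate the algorithm as follows. Treat the sample queried at each node as its move in the game, and answer using the corresponding $\widetilde H$. Task $Q+1$ is never released.

Fix a node or the output, and condition on the seed and the samples. Its point $x$ can be computed by processing its ancestors in order and exposing only the directions in $U$. Each direction to be exposed is selected using those already exposed. The remaining directions therefore form a uniformly random frame orthogonal to $U$.

By Markov's inequality, $x$ fails to be blind with probability at most $d_0/(\eta^2(d-d_0))$. For large $d$, all $M+1$ points are blind with probability at least $1/2$.

On that event, Lemma B.2 and induction show that the simulation equals the real run. The output satisfies $\bar y_{Q+1}(\hat x)\le\nu$, so its error is at least $\Delta_Q/8$ by Lemma B.1. The error is always nonnegative. Some fixed frame therefore gives expected error at least $\Delta_Q/16$, a contradiction. ∎

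## C Proof of Theorem 2.4

In the exceptional case, projected SGD has error at most $\varepsilon_1=\varepsilon/20$. It is a single job of length $\lceil G^2/\varepsilon_1^2\rceil$, and its load is at most 5. We exclude this case from now on.

For a convex $\psi$, let $x_\psi$ be a minimizer over $X$ and put $\operatorname{gap}_\psi(x):=\psi(x)-\psi(x_\psi)$.

### C.1 Gradient differences

The multilevel construction below follows Giles (2008) and Asi et al. (2021). Write $d(z):=\nabla\varphi(w';z)-\nabla\varphi(w;z)$.

**Lemma C.1.** *There is a map $\bar g$ with $\|\bar g-\nabla\Phi\|\le\delta_I/3$ such that $\mathrm{Diff}_i(w,w')$ has mean $\bar g(w')-\bar g(w)$ and variance at most*
$$\big(2\,\mathbb E\|d\|^2+\beta\delta_i\big)/B_i .$$
*It consists of $O(\log N)$ tasks, each with*
$$m\le2B_i,\qquad\ell\le3c,\qquad m\ell\lesssim B_i\Delta/\delta_i+c.$$
*If one query yields $\nabla\varphi$, then $c=\ell=1$ and $\bar g=\nabla\Phi$. Otherwise $c=O(\sqrt{L/\beta}\log N)$.*

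*Proof.* The first case is immediate, with each gradient evaluation as a separate job.

In the second case, $G^2=\beta\Delta$ and $L/\beta\le4N$. We have $\nabla\varphi(x;z)=\beta(x-p)$, where $p$ minimizes $f(\cdot;z)+\frac\beta2\|\cdot-x\|^2$. The point $p$ lies within distance $G/\beta$ of $x$. On that ball, the gradients of this objective have norm at most $2G$.

For such an objective, $t$ projected gradient steps with weighted averaging give error at most $2(2G)^2/(\beta t)$ (Lacoste-Julien et al., 2012). By strong convexity, they yield a vector $g_t(x;z)$ with
$$\|g_t-\nabla\varphi\|^2\le16G^2/t.$$
Use these vectors for powers of two $t<c$. For a power of two $c=O(\sqrt{L/\beta}\log N)$, let $g_c$ come instead from accelerated gradient descent (Nesterov, 2004), run to accuracy $G/N^{C_2}$ with $C_2$ large. Then $g_c$ satisfies the same bound and has error at most $\delta_I/3$. Put $\bar g:=\mathbb E_zg_c$ and $d_t(z):=g_t(w';z)-g_t(w;z)$.

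Let $t_0$ be the least power of two that is at least $\min\{c,\,C_3\Delta\log N/\delta_i\}$. Average $B_i$ copies of $d_{t_0}$. For each $t=2t_0,4t_0,\dots,c$, add the average of $\lceil B_it_0/t\rceil$ copies of $d_t-d_{t/2}$. All copies use independent samples, and the means telescope.

If $t_0=c$, the variance bound follows from $\|d_c-d\|^2\le4\delta_I^2/9\le\beta\delta_i/2$. Otherwise, $\|d_t-d\|^2\le64G^2/t$ bounds the variance by $(2\mathbb E\|d\|^2+O(G^2\log N/t_0))/B_i$. This suffices for large $C_3$.

Each average is a task whose jobs have length at most $3t$. Thus $m\ell\le3(B_it_0+c)$. ∎

Suppose $\psi-\Phi$ is convex and differentiable. Smoothness and convexity of each $\varphi(\cdot;z)$ give
$$\mathbb E\|\nabla\varphi(w;z)-\nabla\varphi(x_\psi;z)\|^2\le2\beta\big(\Phi(w)-\Phi(x_\psi)-\langle\nabla\Phi(x_\psi),w-x_\psi\rangle\big)\le2\beta\operatorname{gap}_\psi(w)$$
for $w\in X$. The last step uses the optimality of $x_\psi$. Hence
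$$\mathbb E\|d\|^2\le4\beta\big(\operatorname{gap}_\psi(w)+\operatorname{gap}_\psi(w')\big).\tag{5}$$

### C.2 The recursive solver

**Lemma C.2.** *Let $w\in X$ and $\psi(x):=\Phi(x)+\langle g-\bar g(w),x\rangle+\frac{\lambda_i}2\|x\|^2$. For every fixed $u\in X$, the output $(x,v)$ of $\mathrm{Solve}_i(w,g)$ satisfies*
$$\mathbb E\Big[\psi(x)+\frac{\lambda_i}2\|v-u\|^2\Big]\le\psi(u)+\frac18\operatorname{gap}_\psi(w)+\delta_i.\tag{6}$$

We first derive what (6) gives for a noisy input.

**Lemma C.3.** *Assume (6) at level $i$, and let $\chi:=\Phi+\langle e,\cdot\rangle+\frac{\lambda_i}2\|\cdot\|^2$. If $g$ has mean $\bar g(w)+e$ and variance $V(w)$, then*
$$\mathbb E\Big[\chi(x)+\frac{\lambda_i}2\|v-u\|^2\Big]-\chi(u)\le\frac{\mathbb E\operatorname{gap}_\chi(x)}2+\frac{\operatorname{gap}_\chi(w)}8+\frac{2V(w)}{\lambda_i}+\delta_i.\tag{7}$$
*Suppose also that $2V(\cdot)/\lambda_i\le\operatorname{gap}_\chi(\cdot)/8+r$ on $X$. After $S$ successive calls starting from $w$, each with a new estimate, the left side of (7) is at most*
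$$2^{-S}\operatorname{gap}_\chi(w)+4(r+\delta_i).\tag{8}$$

*Proof.* The objective in (6) is $\psi=\chi+\langle\zeta,\cdot\rangle$, where $\zeta$ is the centered noise. Strong convexity gives
$$\mathbb E\operatorname{gap}_\psi(w)\le\operatorname{gap}_\chi(w)+\frac{V}{2\lambda_i},$$
$$\mathbb E\langle\zeta,u-x\rangle=\mathbb E\langle\zeta,x_\chi-x\rangle\le\frac V{\lambda_i}+\frac{\mathbb E\operatorname{gap}_\chi(x)}2 .$$
Substituting both into (6) proves (7).

Let $a_t$ be the expected gap after $t$ calls. For call $t+1$, the right side of (7) has expectation at most $a_{t+1}/2+a_t/4+r+\delta_i$. Taking $u=x_\chi$ gives $a_{t+1}\le a_t/2+2(r+\delta_i)$. Hence $a_t\le2^{-t}a_0+4(r+\delta_i)$. Substituting this into the bound for the last call proves (8). ∎

*Proof of Lemma C.2.* We use downward induction on $i$. Put $Z:=\operatorname{gap}_\psi(w)$.

**Base case.** For $i=I$, the output $x$ minimizes $\langle g,\cdot\rangle+\frac{\lambda_I}2\|\cdot\|^2$ over $X$. Convexity and smoothness of $\Phi$, with $\lambda_I=64\beta$, give
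$$\psi(x)+\frac{\lambda_I}2\|x-u\|^2-\psi(u)\le\frac\beta2\|x-w\|^2+\frac{2\delta_I}3\le\frac{\operatorname{gap}_\psi(x)+Z}{32}+\frac{2\delta_I}3.$$
Taking $u=x_\psi$ shows that $\operatorname{gap}_\psi(x)$ is at most the right side. The right side is therefore at most $Z/31+\delta_I$.

**Induction step.** Write $\lambda=\lambda_i$ and $\lambda'=\lambda_{i+1}=\lambda/\alpha^2$. Define
$$\psi_k:=\psi+\frac{\lambda'-\lambda}2\|\cdot-y_k\|^2,\qquad Y_k(u):=\psi(x_k)-\psi(u)+\frac\lambda2\|v_k-u\|^2,$$
and let $u':=(1-\alpha)x_k+\alpha u$. Since $u'-y_k=\alpha\big(u-\frac{v_k+\alpha x_k}{1+\alpha}\big)$, convexity of the squared norm gives
$$\frac{\lambda'-\lambda}2\|u'-y_k\|^2\le\frac{\lambda(1-\alpha)}2\big(\|u-v_k\|^2+\alpha\|u-x_k\|^2\big).$$
Strong convexity of $\psi$ at $u'$ cancels the last term. Thus
$$\psi_k(u')\le\psi(u)+(1-\alpha)Y_k(u).\tag{9}$$

Taking $u=x_\psi$ in (9) shows that $\operatorname{gap}_\psi(w')\le\operatorname{gap}_{\psi_k}(w')+Y_k(x_\psi)$ for every $w'\in X$. By Lemma C.1, (5) and the choice of $B_i$, the estimate in the inner loop satisfies
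$$\frac{2V(w')}{\lambda'}\le\frac\alpha{256}\big(\operatorname{gap}_{\psi_k}(w')+Y_k(x_\psi)+Z+\delta_i\big).$$

The inner loop starts at $w$, where $\operatorname{gap}_{\psi_k}(w)\le Z+2\lambda'$. Both $1/\alpha$ and $\lambda_I/\delta_I$ are $N^{O(1)}$. For large $C_1$ we therefore have $2^{-S}(Z+2\lambda')\le\alpha(Z+\delta_i)/64$.

Condition on the past, and apply (8) at level $i+1$ to $\psi_k$ and $u'$. Combine it with (9), with $\psi\le\psi_k$, and with $\|v_{k+1}-u\|\le\|v'-u'\|/\alpha$. Since $4\delta_{i+1}=\alpha\delta_i/8$, we obtain
$$\mathbb EY_{k+1}(u)\le(1-\alpha)\,\mathbb EY_k(u)+\alpha\Big(\frac{\mathbb EY_k(x_\psi)}{64}+\frac Z{32}+\frac{5\delta_i}{32}\Big).$$

We have $Y_0(x_\psi)\le2Z$. Induction on $k$ gives $\mathbb EY_k(x_\psi)\le2Z+\delta_i$. The last bracket is thus at most $Z/16+\delta_i/5$.

For any $u\in X$, $Y_0(u)\le Z+2\lambda$. After $\lceil S/\alpha\rceil$ steps, the expected potential is at most
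$$e^{-S}(Z+2\lambda)+Z/16+\delta_i/5\le Z/8+\delta_i.\qquad∎$$

### C.3 Error and load

**Error.** Let $e_j:=\mathbb E\operatorname{gap}_F(w_j)$. We show that $e_j\le20\varepsilon_j$, which gives $e_q\le\varepsilon$. In each stage we apply Lemma C.3 to $\chi=\Phi+\frac\Delta2\|\cdot\|^2$.

In stage 1, $\beta\Delta=G^2$. Lemma C.1 gives $V\le3G^2/B_0\le\Delta^2/2$. By (8) with $r=\Delta$,
$$\mathbb E\operatorname{gap}_\chi(w_1)\le2^{-S}G+8\Delta\le9\Delta.$$
Smoothing and regularization add at most $\Delta$, so $e_1\le10\varepsilon_1$.

If $q\ge2$, then $\varepsilon_1=G^2/L$ and $\varphi=f$ in all stages. Fix $j\ge2$. Given $w_1,\dots,w_{j-1}$, the sum $\sum_{i<j}g_{ij}$ is unbiased for $\nabla F(w_{j-1})$.

By (5), one sample in $g_{ij}$ has expected squared norm at most $4L(e_i+e_{i-1})\le240L\varepsilon_i$ when $i\ge2$. For $i=1$ the bound is $G^2=L\varepsilon_1$. Hence $\mathbb EV\le\varepsilon_j^2$. Inequality (7) with $u=x_\chi$ now gives
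$$e_j\le\tfrac14\big(e_{j-1}+\tfrac12\varepsilon_j\big)+4\varepsilon_j+2\varepsilon_j+\tfrac12\varepsilon_j\le20\varepsilon_j.$$

**Load.** Our choice of $I$ ensures that $(2S^2)^{I+1}$, $32^I$ and $1/\alpha$ are all $\lesssim1$. One stage therefore calls $\mathrm{Diff}_i$ at most $\lesssim\alpha^{-i}$ times. Also,
$$B_i\lesssim P\alpha^{2i},\qquad\Delta/\delta_i\lesssim\alpha^{-i}\le8\sqrt P.$$
By Lemma C.1, the main tasks of the stage satisfy
$$\sum\sqrt m\lesssim\sqrt P,\qquad\sum m\ell\lesssim P+c\sqrt P,\qquad\sum\ell\sqrt m\lesssim c\sqrt P.\tag{10}$$

We have $P\le G^2/\Delta^2$ and $c\sqrt P\lesssim\sqrt{L/\Delta}$. If $c>1$, then also $\sqrt{L/\Delta}\le G^2/\Delta^2$, because the exceptional case is excluded. Thus (10) gives load $\lesssim1$ per stage, and there are $q=O(\log N)$ stages.

The side task $g_{ij}$ has $\varepsilon_i/\varepsilon_j\le m\lesssim L\varepsilon_i/\varepsilon_j^2$ and $\bar\Delta=\varepsilon_i$. Since $L\varepsilon_i\le G^2$, its cost is $\lesssim1$. There are at most $q^2$ side tasks.

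Finally, jobs of length greater than one occur only with gradient queries and $\varepsilon_1>G^2/L$. In that case $\varepsilon>G^2/L$ and $q=1$, so there are no side tasks. ∎

## D Proofs of the Corollaries

*Proof of Corollary 3.1.* Note that $t(km)\le k\,t(m)$ for positive integers $k$.

For the upper bound, worker 1 can distribute and collect $m$ unit jobs in time $O(t(m))$. There are $O(\log^2N)$ side tasks, each of size $\lesssim N$. The main tasks have sizes $m\lesssim T^2$, and $\sum\sqrt m\lesssim T$ by (10). Summing their times proves the bound.

For the lower bound, (2) gives $\Omega(t(N))$. Fix $m\le T^2$. Since $T\le G/\varepsilon$, a main task with $m$ unit jobs and scale $20\varepsilon$ has cost $O(\sqrt m/T)$. Theorem 2.6 therefore applies to $Q=\lfloor c'T/\sqrt m\rfloor$ such tasks, for a universal $c'>0$.

The earliest start of a node in $V_k$ is at least $t(m)$ later than the earliest start of a node in $V_{k-1}$. The time is thus at least $Q\,t(m)$. If $Q=0$, then $T\,t(m)/\sqrt m=O(t(N))$. ∎

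*Proof of Corollary 3.2.* Let $\theta_r:=K^{-(1-2^{-r})}$. Then $\theta_0=1$ and $\theta_{r-1}/\theta_r^2=K$.

For the lower bound, take $R+1$ tasks with $K+1$ unit jobs each, $r_t=t-1$, and scales $c'\theta_t$. Make the first a main task and the others side tasks. The load is at most $1/200$ for a small $c'=c'(R)$.

By induction, no node up to and including layer $r$ lies in $V_r$. The output has at most $K$ ancestors in $V_R$, so it is not in $V_{R+1}$. Theorem 2.6 gives $\mathcal E(\mathcal G)=\Omega(\theta_{R+1})$, and (2) gives $\Omega(n^{-1/2})$.

For the upper bound, let $\varepsilon:=40A\max\{\theta_{R+1},n^{-1/2}\}$ with $A\ge1$. Run stage $j$ on the first path $r$ for which $\varepsilon_j\ge A\theta_r$.

- By (10), its main tasks need $\lesssim1/\varepsilon_j\le K/A$ queries.
- A side task released and due on the same path $r$ needs $\lesssim\theta_{r-1}/(A\theta_r^2)=K/A$ queries. It runs on that path.
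- Any other side task needs $\lesssim n/A^2$ queries. It runs in the first layer after its release.

For a suitable $A=M^{o(1)}$, all tasks fit. ∎
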